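# A short primal proof that the robust MISO beamforming relaxation is tight for small channel errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study power minimization in a multi-input single-output downlink under worst-case signal-to-interference-plus-noise ratio (SINR) constraints. User $k$ has SINR target $\gamma_k$, noise power $\sigma_k^2$, and a channel error of norm at most $\epsilon_k$. Song, Shi, Sanjabi, Sun and Luo showed that if the semidefinite relaxation is feasible with optimal value $V$, and $\epsilon_k^2V<\gamma_k\sigma_k^2$ for all $k$, then all its optimal solutions have rank one. In this article we prove their theorem, with the same bound, in a few lines and without duality. A covariance matrix of rank two or more contains a beam orthogonal to its user's estimated channel. Deleting that beam and scaling up the solution preserves feasibility and lowers the power. A similar deletion gives their results for two and three transmit antennas, where all SINR targets are assumed to be at least one.

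## Introduction

A multi-antenna base station serving several single-antenna users has to give each of them a prescribed signal-to-interference-plus-noise ratio (SINR), preferably with little power. With exact channel knowledge, this multi-input single-output (MISO) design problem reduces to convex optimization [1]. When each channel is only known to lie in a ball, the worst-case design has infinitely many nonconvex constraints. One can then either shrink the feasible set to a convex one [2,3], or enlarge it by semidefinite relaxation (SDR) [4]. The relaxation solves the original problem whenever it returns matrices of rank one.

Song et al. [5] proved that this always happens if the error radii are below a computable bound. Their proof forms the dual semidefinite program (SDP), constructs a strictly feasible dual point, and establishes strong duality and dual attainment. It then bounds the optimal multipliers, estimates the rank of the dual slack matrices, and applies complementary slackness.

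Several related results are known. Shen et al. [6] extended the bound to multicell systems. Chang et al. [7] found a max-min dual representation of the relaxation, which gives tightness under a uniqueness assumption. Ma et al. [8] reduced the argument of [5] to a condition on the dual solution of a fixed-channel problem. Combining it with a new duality theorem, they obtained a different, explicit criterion for rank one, which we do not reprove. Conditional tightness is also studied in [9]. We have not examined the proofs in [6,9]. The arguments in [5,7,8] all rest on optimal dual variables.

In this article we prove the main theorem of [5] by exhibiting a cheaper feasible point. Suppose that the covariance of user $k$ has rank at least two. It then contains a beam $\mathbf v$ orthogonal to that user's estimated channel. This beam costs power $\|\mathbf v\|^2$, but it reaches its user only through the channel error, so it delivers at most $\epsilon_k^2\|\mathbf v\|^2$. Deleting it harms no other user. The loss to user $k$ can be repaid by scaling up the whole solution, at a cost of $\epsilon_k^2\|\mathbf v\|^2V/(\gamma_k\sigma_k^2)$, where $V$ is the optimal power. The bound of [5] says exactly that this cost is less than the saving. The proof needs no dual problem, constraint qualification or optimality conditions.

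Primal rank-one constructions are familiar when the channels are known exactly. They appear for zero-forcing precoding in [10,11]. Liu et al. [12] replace a covariance $\mathbf G$ by the single beam $\mathbf G\mathbf h/(\mathbf h^H\mathbf G\mathbf h)^{1/2}$, which discards a component that the channel $\mathbf h$ does not see. We borrow this idea. Our contribution is to bound the value of the discarded component under channel errors and to pay for it by rescaling. We have not found this argument in the literature.

Section "System model and problem formulation" sets up the design problem, and Section "SDP relaxation" records its relaxation. The proof is in Section "Main results". Sections "Special case: two transmit antennas" and "Special case: three transmit antennas" recover the other two theorems of [5], and Section "Conclusions" closes the article.

*Notations:* Bold lowercase and uppercase letters are vectors and matrices. We write $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, $\operatorname{Tr}$ for the trace, $\mathbf I$ for the identity, and $\succeq$ for the positive semidefinite order.

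## System model and problem formulation

A base station with $M$ antennas sends independent unit-power streams to $K$ users, using beamformers $\mathbf g_1,\dots,\mathbf g_K\in\mathbb C^M$. User $k$ has noise power $\sigma_k^2>0$ and SINR target $\gamma_k>0$. Its channel lies in the ball

$$
\mathcal U_k=\{\tilde{\mathbf h}_k+\boldsymbol\delta:\ \|\boldsymbol\delta\|\le\epsilon_k\}
$$

around a known estimate $\tilde{\mathbf h}_k$. The radii are positive, except in Theorem 1, where zero is also allowed. The robust design problem is

$$
\begin{aligned}
\min_{\{\mathbf g_k\}}\quad&\sum_{k=1}^K\|\mathbf g_k\|^2\\
\text{s.t.}\quad&\frac{|\mathbf h^H\mathbf g_k|^2}{\sum_{i\ne k}|\mathbf h^H\mathbf g_i|^2+\sigma_k^2}\ge\gamma_k
\quad\text{for all }\mathbf h\in\mathcal U_k,\quad k=1,\dots,K.
\end{aligned}
\tag{$P_R$}
$$

## SDP relaxation

### The relaxed problem

Replace each $\mathbf g_k\mathbf g_k^H$ by an arbitrary matrix $\mathbf G_k\succeq\mathbf 0$, and put

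$$
\mathbf X_k=\frac1{\gamma_k}\mathbf G_k-\sum_{i\ne k}\mathbf G_i .
$$

The constraint of user $k$ becomes

$$
\mathbf h^H\mathbf X_k\mathbf h\ge\sigma_k^2\quad\text{for all }\mathbf h\in\mathcal U_k. \tag{1}
$$

For Hermitian $\mathbf X$ and real $\lambda$, define

$$
\mathbf L_k(\mathbf X,\lambda)=
\begin{bmatrix}
\mathbf X+\lambda\mathbf I&\mathbf X\tilde{\mathbf h}_k\\
\tilde{\mathbf h}_k^H\mathbf X&\tilde{\mathbf h}_k^H\mathbf X\tilde{\mathbf h}_k-\lambda\epsilon_k^2
\end{bmatrix},
\qquad
\mathbf E=\begin{bmatrix}\mathbf 0&\mathbf 0\\ \mathbf 0&1\end{bmatrix}.
$$

The relaxation studied in [5] is

$$
\begin{aligned}
\min_{\{\mathbf G_k,\lambda_k\}}\quad&\sum_{k=1}^K\operatorname{Tr}(\mathbf G_k)\\
\text{s.t.}\quad&\mathbf L_k(\mathbf X_k,\lambda_k)\succeq\sigma_k^2\mathbf E,\quad
\mathbf G_k\succeq\mathbf 0,\quad\lambda_k\ge0,\quad k=1,\dots,K.
\end{aligned}
\tag{$P_\epsilon$}
$$

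We denote its optimal value by $V(\boldsymbol\epsilon)$ and call the objective the power.

By the S-procedure [13, Appendix B], if $\epsilon_k>0$, then (1) holds if and only if $\mathbf L_k(\mathbf X_k,\lambda_k)\succeq\sigma_k^2\mathbf E$ for some $\lambda_k\ge0$. This is why $(P_\epsilon)$ is a relaxation of $(P_R)$. The proof of Theorem 1 does not use this equivalence.

### Properties of the relaxed problem

**Property 1.** *The map $\mathbf L_k$ is linear in $(\mathbf X,\lambda)$, and $\mathbf L_k(\mathbf X,0)\succeq\mathbf 0$ whenever $\mathbf X\succeq\mathbf 0$.*

*Proof.* Linearity is clear, and $\mathbf L_k(\mathbf X,0)=[\mathbf I\ \ \tilde{\mathbf h}_k]^H\,\mathbf X\,[\mathbf I\ \ \tilde{\mathbf h}_k]$. $\square$

**Property 2.** *At every feasible point of $(P_\epsilon)$, each $\mathbf G_k$ is nonzero.*

*Proof.* The lower right entry of the $k$th constraint gives

$$
\gamma_k^{-1}\tilde{\mathbf h}_k^H\mathbf G_k\tilde{\mathbf h}_k\ \ge\ \tilde{\mathbf h}_k^H\mathbf X_k\tilde{\mathbf h}_k\ \ge\ \sigma_k^2+\lambda_k\epsilon_k^2\ >\ 0.\qquad\square \tag{2}
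$$

## Main results

The following is Theorem 1 of Song et al. [5].

**Theorem 1.** *Let $(P_{\bar\epsilon})$ be feasible for some vector of radii $\bar{\boldsymbol\epsilon}$, and let*

$$
0\le\epsilon_k\le\bar\epsilon_k,\qquad \epsilon_k^2\,V(\bar{\boldsymbol\epsilon})<\gamma_k\sigma_k^2,\qquad k=1,\dots,K. \tag{3}
$$

*Then $(P_\epsilon)$ is feasible, and each of its optimal solutions has $\operatorname{rank}(\mathbf G_k)=1$ for all $k$.*

*Proof.* Decreasing a radius can only increase the lower right entry of the corresponding constraint matrix. Hence $(P_\epsilon)$ is feasible, and $V:=V(\boldsymbol\epsilon)\le V(\bar{\boldsymbol\epsilon})$.

Take an optimal solution. By Property 2, it suffices to rule out $\operatorname{rank}(\mathbf G_k)\ge2$. In that case the range of $\mathbf G_k$ contains a vector $\mathbf v\ne\mathbf 0$ with $\mathbf v^H\tilde{\mathbf h}_k=0$. Since $\mathbf G_k$ is positive definite on its range, we may shorten $\mathbf v$ so that $\mathbf v\mathbf v^H\preceq\mathbf G_k$. Put

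$$
t=\frac{\epsilon_k^2\|\mathbf v\|^2}{\gamma_k\sigma_k^2}.
$$

Multiply all variables by $1+t$. Then subtract $\mathbf v\mathbf v^H$ from $\mathbf G_k$ and add $\|\mathbf v\|^2/\gamma_k$ to $\lambda_k$.

After the multiplication, the $i$th constraint matrix is $\succeq(1+t)\sigma_i^2\mathbf E$ for every $i$. For $i\ne k$, the second step adds $\mathbf L_i(\mathbf v\mathbf v^H,0)\succeq\mathbf 0$ to it. For $i=k$, because $\mathbf v^H\tilde{\mathbf h}_k=0$, the second step adds

$$
\frac1{\gamma_k}\mathbf L_k\big(-\mathbf v\mathbf v^H,\|\mathbf v\|^2\big)
=\frac1{\gamma_k}
\begin{bmatrix}
\|\mathbf v\|^2\mathbf I-\mathbf v\mathbf v^H&\mathbf 0\\
\mathbf 0&-\epsilon_k^2\|\mathbf v\|^2
\end{bmatrix}
\succeq-t\sigma_k^2\mathbf E .
$$

The new point is therefore feasible. By (3), its power is

$$
(1+t)V-\|\mathbf v\|^2=V-\|\mathbf v\|^2\left(1-\frac{\epsilon_k^2V}{\gamma_k\sigma_k^2}\right)<V,
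$$

which contradicts optimality. $\square$

**Remark 1.** For positive radii, a feasible $(P_\epsilon)$ has an optimal solution. Indeed, a bound on the power bounds every $\mathbf G_k$, and then (2) bounds every $\lambda_k$, so the sublevel sets are compact. Under (3), writing an optimal solution as $\mathbf G_k=\mathbf g_k\mathbf g_k^H$ thus gives a global solution of $(P_R)$.

**Remark 2.** The proof also works directly on the constraints (1), with the $\lambda_i$ omitted and with arbitrary nonempty sets $\mathcal U_i$. Let $V$ be the optimal value of that relaxation, assumed feasible. Suppose that, for one user $k$, every point of $\mathcal U_k$ is within distance $\rho$ of the complex line spanned by $\tilde{\mathbf h}_k$, and that $\rho^2V<\gamma_k\sigma_k^2$. Then $\mathbf G_k$ has rank one at every optimum.

To see this, choose $\mathbf v$ as above and put $t=\rho^2\|\mathbf v\|^2/(\gamma_k\sigma_k^2)$. On $\mathcal U_k$ we have $|\mathbf h^H\mathbf v|^2/\gamma_k\le t\sigma_k^2$. So multiplying by $1+t$ and subtracting $\mathbf v\mathbf v^H$ from $\mathbf G_k$ preserves (1) for all users, and changes the power by $tV-\|\mathbf v\|^2<0$.

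For ellipsoidal errors $\boldsymbol\delta^H\mathbf B_k\boldsymbol\delta\le\epsilon_k^2$ with $\mathbf B_k\succ\mathbf 0$, the choice $\rho^2=\epsilon_k^2/\lambda_{\min}(\mathbf B_k)$ gives the bound of [5, Remark 3].

**Remark 3.** For general sets, the strict inequality in Remark 2 cannot be weakened. Take $K=1$, $\gamma_1=\sigma_1=1$, $\tilde{\mathbf h}_1=(1,0)^T$ and $\mathcal U_1=\{(1,z)^T:|z|=1\}$, so that $\rho=1$. Averaging (1) over $z=\pm1$ gives $\operatorname{Tr}(\mathbf G_1)\ge1$, and $\mathbf G_1=\mathbf I/2$ is feasible. Hence $\rho^2V=\gamma_1\sigma_1^2$, and there is an optimum of rank two. We make no claim of sharpness for balls.

## Special case: two transmit antennas

When the SINR targets are at least one, no two users can share a beam at an optimum. This is the primal counterpart of the lower bound on a sum of two dual slack matrices used in [5].

**Lemma 1.** *Let $s\ne j$ and $\gamma_s,\gamma_j\ge1$. Then every optimal solution of $(P_\epsilon)$ satisfies*

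$$
\operatorname{rank}(\mathbf G_s)+\operatorname{rank}(\mathbf G_j)\le M .
$$

*Proof.* Otherwise the two ranges share a vector $\mathbf v\ne\mathbf 0$. Shorten it so that $\mathbf v\mathbf v^H\preceq\mathbf G_s$ and $\mathbf v\mathbf v^H\preceq\mathbf G_j$, and subtract $\mathbf v\mathbf v^H$ from both matrices. This adds $(1-1/\gamma_i)\mathbf v\mathbf v^H\succeq\mathbf 0$ to $\mathbf X_i$ for $i\in\{s,j\}$, and adds $2\mathbf v\mathbf v^H$ to every other $\mathbf X_i$. By Property 1 the point stays feasible, while its power falls by $2\|\mathbf v\|^2$. $\square$

**Theorem 2** ([5, Theorem 2]). *Let $M=2$ and $\gamma_k\ge1$ for all $k$, and let $(P_\epsilon)$ be feasible. Then every optimal solution has $\operatorname{rank}(\mathbf G_k)=1$ for all $k$.*

*Proof.* For $K\ge2$, combine Lemma 1 with Property 2.

The case $K=1$ is also covered by [6], and we include a direct argument. Feasibility of (1) forces $\epsilon_1<\|\tilde{\mathbf h}_1\|$. Let $\mathbf a=(1-\epsilon_1/\|\tilde{\mathbf h}_1\|)\tilde{\mathbf h}_1$, a point of $\mathcal U_1$. Every feasible $\mathbf G_1$ satisfies

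$$
\gamma_1\sigma_1^2\le\mathbf a^H\mathbf G_1\mathbf a\le\|\mathbf a\|^2\operatorname{Tr}(\mathbf G_1). \tag{4}
$$

On $\mathcal U_1$ we have $|\mathbf h^H\mathbf a|\ge(\|\tilde{\mathbf h}_1\|-\epsilon_1)\|\mathbf a\|=\|\mathbf a\|^2$. So the matrix $\gamma_1\sigma_1^2\,\mathbf a\mathbf a^H/\|\mathbf a\|^4$ satisfies (1), and it gives equality throughout (4). Every optimum must then give equality in (4) as well. Equality in the second inequality forces $\mathbf G_1$ to be a multiple of $\mathbf a\mathbf a^H$. $\square$

## Special case: three transmit antennas

**Theorem 3** ([5, Theorem 3]). *Let $M=3$ and $\gamma_k\ge1$ for all $k$, and let $(P_\epsilon)$ be feasible. Then in every optimal solution at least $K-1$ of the matrices $\mathbf G_k$ have rank one.*

*Proof.* No $\mathbf G_k$ is zero, by Property 2. Two of them cannot both have rank at least two, by Lemma 1. $\square$

## Conclusions

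We have proved the small-error tightness theorem of Song et al. by a single modification of a primal solution. Their condition $\epsilon_k^2V<\gamma_k\sigma_k^2$ guarantees that a beam orthogonal to the estimated channel is a worse use of power than a uniform scaling of the solution. The same comparison applies to any uncertainty set that is sufficiently close to a complex line. For SINR targets of at least one, deleting a shared beam gives the two- and three-antenna results. Determining the best sufficient condition for spherical errors is a separate question, which this article does not settle.

## References

1. M Bengtsson, B Ottersten, Optimal and suboptimal transmit beamforming, in *Handbook of Antennas in Wireless Communications*, ed. by LC Godara (CRC Press, 2001), Chapter 18
2. MB Shenouda, TN Davidson, Convex conic formulations of robust downlink precoder designs with quality of service constraints. *IEEE J. Sel. Topics Signal Process.* **1**, 714–724 (2007)
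3. N Vučić, H Boche, Robust QoS-constrained optimization of downlink multiuser MISO systems. *IEEE Trans. Signal Process.* **57**(2), 714–725 (2009)
4. G Zheng, K-K Wong, T-S Ng, Robust linear MIMO in the downlink: a worst-case optimization with ellipsoidal uncertainty regions. *EURASIP J. Adv. Signal Process.* **2008**, 609028 (2008)
5. E Song, Q Shi, M Sanjabi, R-Y Sun, Z-Q Luo, Robust SINR-constrained MISO downlink beamforming: when is semidefinite programming relaxation tight? *EURASIP J. Wirel. Commun. Netw.* **2012**, 243 (2012)
6. C Shen, T-H Chang, K-Y Wang, Z Qiu, C-Y Chi, Distributed robust multicell coordinated beamforming with imperfect CSI: an ADMM approach. *IEEE Trans. Signal Process.* **60**(6), 2988–3003 (2012)
7. T-H Chang, W-K Ma, C-Y Chi, Worst-case robust multiuser transmit beamforming using semidefinite relaxation: duality and implications. arXiv:1204.0166 (2012)
8. W-K Ma, J Pan, AM-C So, T-H Chang, Unraveling the rank-one solution mystery of robust MISO downlink transmit optimization: a verifiable sufficient condition via a new duality result. *IEEE Trans. Signal Process.* **65**(7), 1909–1924 (2017)
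9. Y Wang, R Shi, Tightness of semidefinite programming relaxation to robust transmit beamforming with SINR constraints. *Math. Probl. Eng.* **2013** (2013)
10. A Wiesel, YC Eldar, S Shamai, Zero-forcing precoding and generalized inverses. *IEEE Trans. Signal Process.* **56**(9), 4409–4418 (2008)
11. H Huh, HC Papadopoulos, G Caire, Multiuser MISO transmitter optimization for inter-cell interference mitigation. arXiv:0909.1344 (2009)
12. X Liu, T Huang, N Shlezinger, Y Liu, J Zhou, YC Eldar, Joint transmit beamforming for multiuser MIMO communications and MIMO radar. *IEEE Trans. Signal Process.* **68**, 3929–3944 (2020)
13. S Boyd, L Vandenberghe, *Convex Optimization* (Cambridge University Press, 2004)
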